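\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nn}[1]{[\![#1]\!]}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

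\title{When Higher-Order Scores Sum to the Brenier Map:\\ Sharp Threshold and Sharp Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal $X\sim P$ on the real line is observed as $Y=X+\sigma Z\sim Q$, with $Z$ standard Gaussian. Liang (2025) derived a series in the higher-order scores of $Q$ whose partial sums $T_K$ form a hierarchy of denoisers. For smooth $P$, he identified its sum with the Brenier map $T_\infty$ from $Q$ to $P$, under the hypothesis that the series converges absolutely. We determine the regularity at which this hypothesis is true. If the log-density of $P$ has modulus of continuity $O(r\sqrt{\log(1/r)})$, then for every fixed, sufficiently small $\sigma$ the series converges to $T_\infty$ absolutely and uniformly on $\R$. For every concave modulus that is not of this order, there is a signal for which the series diverges almost everywhere, at every noise level.

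For log-densities of smoothness $\beta>1$ and all $K\ge(\beta-1)/2$, we prove $\|T_K-T_\infty\|_\infty\lesssim(\sigma/\sqrt K)^{\beta+1}\log(K+2)$. The same bound follows in every Wasserstein distance. The uniform bound is attained for large $K$, including the logarithm. Finally, one fixed linear summation method recovers the Brenier map from the series for every $P$ and every $\sigma$.
\end{abstract}

\section{Introduction}

Fix a noise level $\sigma>0$ and a probability distribution $P$ on $\R$ with distribution function $F$. The measurement is
\[
Y=X+\sigma Z,\qquad X\sim P,\quad Z\sim\mathcal N(0,1)\ \text{independent of }X.
\]
Its law, density and distribution function are $Q$, $q$ and $G$. We put $\eta=\sigma^2/2$.

\subsection{Distributional Shrinkage and the G-expansion}

The posterior mean $y+\sigma^2q'(y)/q(y)$ minimizes squared error, but its output has a smaller variance than $X$. The monotone denoiser whose output has exactly the law $P$ is the Brenier map
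\[
T_\infty=F^{-1}\circ G,\qquad F^{-1}(s)=\inf\{x:F(x)>s\}.
\]
Liang \cite{Lia25b} found an expansion of this map in which $F$ does not appear. Define the partial Bell polynomials by $\frac1{j!}\big(\sum_{k\ge1}x_ks^k/k!\big)^j=\sum_{n\ge j}B_{n,j}(x_1,x_2,\dots)s^n/n!$. The equations
\begin{equation}\label{eq:bell}
\sum_{l=0}^{k}(-1)^l\binom kl\sum_{j=0}^{k-l}G^{(2l+j)}\,B_{k-l,j}(h_1,h_2,\dots)=0,\qquad k\ge1,
\end{equation}
determine $h_1,h_2,\dots$ successively, and $h_k$ is a polynomial in the scores $q^{(m)}/q$ with $m\le2k-1$. The \emph{G-expansion} is the series $\sum_{k\ge0}a_k(y)$, and the $K$-th order denoiser is its partial sum:
\begin{equation}\label{eq:series}
a_0(y)=y,\qquad a_k(y)=\frac{\eta^k}{k!}h_k(y),\qquad T_K(y)=\sum_{k=0}^Ka_k(y).
\end{equation}

The main theorem of \cite{Lia25b}, Theorem 3.2 there, states that if $F$ is infinitely differentiable, then $\sum_ka_k(y)=T_\infty(y)$ at each $y$ where the series converges absolutely. Its proof uses lemmas stated for analytic $F$, and no criterion for convergence is given. The accompanying Corollary 3.4 bounds the residual $|F(T_K(y))-G(y)|$ by $C\sigma^{2K+2}$. It needs $2K+2$ derivatives of $F$, and $C$ depends on $K$ and $y$. These results leave open whether raising the order helps when $P$ and $\sigma$ are held fixed.

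\subsection{Convergence of the Hierarchy}

We prove three results about the series \eqref{eq:series}.

\begin{enumerate}
\item \emph{The exact threshold.} Convergence requires neither analyticity nor a single derivative of the signal density $p$. The critical modulus of continuity is
\[
\omega_*(r)=r\sqrt{\log(e/r)},\qquad 0<r\le1 .
\]
If $\log p$ has modulus $O(\omega_*)$, the series converges to $T_\infty$ absolutely and uniformly on $\R$ for all small $\sigma$. For any concave modulus that is not $O(\omega_*)$, it can diverge at almost every $y$, for every $\sigma$.

\item \emph{The exact rate.} If $p'/p$ is $(\beta-1)$-H\"older with $\beta>1$, then for all small $\sigma$, all $K\ge0$ and all $1\le r\le\infty$,
\[
W_r(T_K\sharp Q,P)\le\|T_K-T_\infty\|_\infty\le C\,\sigma^{\min(2K+2,\,\beta+1)}\,\frac{\log(K+2)}{(K+1)^{(\beta+1)/2}} .
\]
Neither $C$ nor the admissible range of $\sigma$ depends on $K$. For large $K$ the second inequality is sharp over the class.

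\item \emph{Identification without hypotheses.} There are numerical weights $\lambda_{n,k}$ such that $\sum_k\lambda_{n,k}a_k(y)\to T_\infty(y)$ for every $P$, every $\sigma$ and every continuity point $y$ of $T_\infty$. Some reweighting is necessary: for a spike-and-slab signal, the partial sums $T_K(y)$ diverge at every noise level and every $y$ that is not sent to the spike.
\end{enumerate}

The convergence proofs use the generating function of the errors, $\sum_K(T_K(y)-T_\infty(y))z^K$. It solves a scalar equation that can be controlled on the whole unit disc. The divergence proofs locate branch points of this equation inside the disc. All results concern the population scores in one dimension.

\paragraph{Organization of Results}
Section~\ref{sec:arbitrary} treats arbitrary signals, proves the summation result (Theorem~\ref{thm:sum}), and derives the equation for the errors. Section~\ref{sec:main} contains the main results. The threshold is Theorem~\ref{thm:threshold}, and its two halves are proved in Sections~\ref{sec:conv} and~\ref{sec:div}. The rate and the matching lower bound are Theorems~\ref{thm:rate} and~\ref{thm:lower} in Section~\ref{sec:rate}. Supporting proofs are in Appendix~\ref{sec:app}.

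\subsection{Relations to the Literature}

The closest work is \cite{Lia25b}, to which the recursion \eqref{eq:bell} and the hierarchy are due. The Wasserstein bound proved there (Theorem 2.6) concerns a companion hierarchy built from the scores of $P$, at fixed $K$ and on the support of $P$. Ours concerns the hierarchy built from $Q$, on the whole line and for all $K$ at once. The first two orders are studied in higher dimensions and for non-Gaussian noise in \cite{Lia25a}. Beyler and Bach \cite{BB25} prove $W_2(T_1\sharp Q,P)=O(\sigma^4)$ for regular densities. Other uses of optimal transport to correct over-shrinkage appear in \cite{GS24,JIS25}.

The reading of $T_1$ as one Euler step of the probability flow ODE is used in \cite{BB25}, and truncated Taylor methods for that ODE are studied in \cite{DVK22}. Lemma~\ref{lem:gen} below is the all-order, one-dimensional form of this viewpoint. Gao and Jiao \cite{GJ26} prove that, for an arbitrary signal, trajectories of the flow extend holomorphically in the noise level. In fixed dimension their radius is of order $\sigma/\log(1/\delta)$ with probability $1-\delta$. This gives geometric convergence of Taylor steps that remove a fraction of the noise. The G-expansion removes all of the noise in one step, so it is evaluated on the boundary of the region where the heat flow is holomorphic. Zhang \cite{Zha26} uses complex singularities to prove divergence of a different series in the Gaussian channel, the low-SNR expansion of the minimum mean squared error.

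The linear counterpart of the G-expansion is Eddington's series $p=\sum_k(-\eta)^kq^{(2k)}/k!$ \cite{Edd13}, whose convergence was studied by Pollard \cite{Pol46} and Rooney \cite{Roo57}. Its partial sums are convolutions of $p$ with the higher-order Gaussian kernels of \cite{WS90}. By Plancherel's theorem they converge in $L^2$ for every $p\in L^2$. The threshold $\omega_*$ comes from the nonlinear step of inverting a distribution function.

Several of our tools are classical. The logarithm in the rate is a Lebesgue constant, and we bound it above and below as one does for Fourier series \cite{Zyg59}. Summing a power series by approximating the Cauchy kernel goes back to Borel and Mittag-Leffler; see \cite{Har49}. The local model for divergence is the branch point of the Lambert function \cite{Cor96}. To our knowledge, the convergence of the G-expansion at a fixed noise level has not been determined before.

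\subsection{Notation}

We write $\D$ for the open unit disc and $[z^k]U$ for the $k$-th Taylor coefficient of $U$ at $0$. The standard normal density and distribution function are $\phi$ and $\Phi$. For $\re t>0$ let $\phi_t(u)=(2\pi t)^{-1/2}e^{-u^2/(2t)}$, with the principal square root. The function $G_t(x)=(\phi_t*F)(x)$ is holomorphic on $\{\re t>0\}\times\CC$ and satisfies $\partial_tG_t=\frac12\partial_x^2G_t$ and $G_{\sigma^2}=G$.

For $s>0$, $\lfloor s\rfloor$ is the largest integer \emph{strictly} below $s$. The H\"older ball $\cH^s(L)$ consists of the functions whose derivatives of orders $0,\dots,\lfloor s\rfloor$ are bounded by $L$, the last being $(s-\lfloor s\rfloor)$-H\"older with constant $L$. The distance $W_r$ is the infimum of the $L^r$ distance over couplings. Since $T_\infty\sharp Q=P$, every measurable $T$ satisfies
\begin{equation}\label{eq:coupling}
W_r(T\sharp Q,P)\le\|T-T_\infty\|_\infty,\qquad1\le r\le\infty .
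\end{equation}
Positive constants $c,C$ may change from line to line.

\section{The G-expansion for Arbitrary Signals}\label{sec:arbitrary}

\subsection{Generating Function and Summation}\label{sec:sum}

\begin{definition}[Quantile Path]
For fixed $y$ and real $z<1$, let $\Psi(z)=G_{\sigma^2(1-z)}^{-1}(G(y))$.
\end{definition}

\begin{lemma}\label{lem:gen}
For every $P$, the function $\Psi$ is real analytic on $(-\infty,1)$ and bounded on $[0,1)$, and $[z^k]\Psi=a_k(y)$. If $T_\infty$ is continuous at $y$, then $\Psi(z)\to T_\infty(y)$ as $z\uparrow1$.
\end{lemma}

\begin{proof}
Since $\partial_xG_t>0$ for real $t>0$ and real $x$, the implicit function theorem gives analyticity. Near $(z,v)=(0,0)$ the heat equation gives
\[
G_{\sigma^2(1-z)}(y+v)=\sum_{l,j\ge0}\frac{(-\eta z)^l}{l!}\frac{v^j}{j!}G^{(2l+j)}(y).
\]
Insert $v=\Psi(z)-y=\sum_{k\ge1}\tilde h_k(\eta z)^k/k!$. The left side is then constant, and comparing coefficients shows that the $\tilde h_k$ satisfy \eqref{eq:bell}. Hence $\tilde h_k=h_k(y)$.

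The laws with distribution functions $G_t$, $0<t\le\sigma^2$, are tight and converge weakly to $P$ as $t\downarrow0$. Their quantiles at a fixed level are therefore bounded, and converge when that level is a continuity point of $F^{-1}$. Finally, $G$ is a homeomorphism of $\R$ onto $(0,1)$.
\end{proof}

\begin{theorem}[Scores Encode the Brenier Map of Every Signal]\label{thm:sum}
There are real numbers $\lambda_{n,k}$, finitely many of them nonzero for each $n$, with the following property. For every $P$, every $\sigma>0$ and every continuity point $y$ of $T_\infty$,
\[
\lim_{n\to\infty}\sum_{k\ge0}\lambda_{n,k}\,a_k(y)=T_\infty(y).
\]
Moreover, if $\sum_ka_k(y)$ converges at such a point, even conditionally, then its sum is $T_\infty(y)$.
\end{theorem}

\begin{remark}
Since $T_\infty$ is monotone, only countably many $y$ are excluded. The weights come from Runge's theorem, and we claim no rate for them. The proof is in Section~\ref{sec:app-sum}.
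\end{remark}

\subsection{An Equation for the Denoising Errors}

For a continuous function $g$ of at most exponential growth, put $Ig(u)=\int_0^ug$. For $z\in\D$, $t=1-z$ and $\theta\in\CC$, define
\begin{equation}\label{eq:E}
\cE[g](\theta,z)=\frac{(\phi_t*Ig)(t\theta)}{t}=\cA[g](z)+\int_0^\theta\cB[g](\vartheta,z)\dd\vartheta ,
\end{equation}
where
\begin{equation}\label{eq:AB}
\cA[g](z)=\frac1t\int\phi_t\,Ig,\qquad
\cB[g](\theta,z)=(\phi_t*g)(t\theta)=e^{-t\theta^2/2}\int\phi_t(u)e^{\theta u}g(u)\dd u .
\end{equation}
These expressions are linear in $g$ and holomorphic in $(\theta,z)$, and $\cE[1](\theta,z)=\theta$.

\begin{lemma}[Denoising Equation]\label{lem:eq}
Suppose that $P$ has a continuous density $p$ of at most exponential growth, positive at $x_0=T_\infty(y)$. Let $g(u)=p(x_0+\sigma u)/p(x_0)-1$. If $\theta$ is holomorphic on $\D$, real on $(-1,1)$, and
\begin{equation}\label{eq:fixed}
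\theta(z)+\cE[g](\theta(z),z)=0,
\end{equation}
then $\Psi$ extends to $\D$ as $\Psi(z)=x_0+\sigma(1-z)\theta(z)$, and
\[
\sigma\,\theta(z)=\sum_{K\ge0}\big(T_K(y)-T_\infty(y)\big)z^K .
\]
\end{lemma}

\begin{proof}
Since $F$ is continuous, $F(x_0)=G(y)$. A change of variables gives
\[
G_{\sigma^2t}(x_0+\sigma t\theta)-G(y)=\sigma p(x_0)\,t\,\cE[1+g](\theta,z).
\]
For real $z$, the real number $x_0+\sigma t\theta(z)$ is therefore the quantile $\Psi(z)$. Dividing $\Psi-x_0$ by $1-z$ replaces its Taylor coefficients by their partial sums.
\end{proof}

\section{Convergence at a Fixed Noise Level: Threshold and Rate}\label{sec:main}

A \emph{modulus} is a continuous, increasing, concave function $\omega$ on $[0,1]$ with $\omega(0)=0<\omega(1)$. Let $\cP_\omega$ be the set of positive probability densities $p$ such that, for some $C$,
\[
|\log p(x)-\log p(x')|\le C\omega(|x-x'|)\qquad\text{whenever }|x-x'|\le1 .
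\]

\begin{theorem}[Sharp Threshold]\label{thm:threshold}
Let $\omega$ be a modulus.
\begin{enumerate}
\item[(i)] Suppose $\limsup_{r\downarrow0}\omega(r)/\omega_*(r)<\infty$. For every $p\in\cP_\omega$ there is $\sigma_0>0$ such that, for every $\sigma\le\sigma_0$, the G-expansion converges to $T_\infty$ absolutely and uniformly on $\R$.
\item[(ii)] Suppose $\limsup_{r\downarrow0}\omega(r)/\omega_*(r)=\infty$. There is $p\in\cP_\omega$ such that, for every $\sigma>0$,
\[
\limsup_{K\to\infty}|T_K(y)|^{1/K}>1\qquad\text{for $Q$-almost every }y .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) covers every Lipschitz log-density, including the Laplace, logistic and Student laws. Part (ii) applies to $\omega(r)=r^\alpha$ with $\alpha<1$, and also to $\omega(r)=r\log(e/r)$.

The following heuristic explains the square root. Near $0$, the circle $|t-\sigma^2|=\sigma^2$ is $t\approx i\tau+\tau^2/(2\sigma^2)$. If the local score has size $2\mu$, the quantile at this complex time has imaginary part of size $\mu\tau$. A component of $p$ at frequency $N$ is then multiplied by $\exp(N|\mu\tau|-N^2\tau^2/(4\sigma^2))$, whose maximum over $\tau$ is $e^{\sigma^2\mu^2}$. This overcomes polynomial decay in $N$ when $\mu\gg\sqrt{\log N}$.
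\end{remark}

We prove the positive results under pointwise hypotheses. They also cover densities with Gaussian tails or compact support.

\begin{definition}[Regularity at a Point]\label{def:reg}
Let $p$ be a continuous density with $p(x_0)>0$, let $L>0$, and put $\tilde p(u)=p(x_0+u/L)/p(x_0)$.
\begin{enumerate}
\item[(a)] $p$ is \emph{$(*,L)$-regular at $x_0$} if $|\tilde p(u)-\tilde p(v)|\le e^{|u|}\omega_*(|u-v|)$ whenever $|u-v|\le1$.
\item[(b)] Let $\beta>1$ and $m=\lfloor\beta\rfloor$. Then $p$ is \emph{$(\beta,L)$-regular at $x_0$} if $p\in C^m$, $|\tilde p^{(j)}(0)|\le1$ for $1\le j\le m$, and $|\tilde p^{(m)}(u)-\tilde p^{(m)}(v)|\le e^{|u|}|u-v|^{\beta-m}$ whenever $|u-v|\le1$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:classes}
(i) If $p\in\cP_{\omega_*}$, then $p$ is $(*,L)$-regular at all points with a common $L$. If $p>0$ and $p'/p\in\cH^{\beta-1}(L_0)$, then $p$ is $(\beta,L)$-regular at all points with $L=L(\beta,L_0)$.

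(ii) Let $p(x_0)>0$. If $p$ itself has modulus of continuity $L_0\omega_*$, then it is $(*,L)$-regular at $x_0$ with $L$ depending only on $L_0/p(x_0)$. If $p\in\cH^\beta(L_0)$, then it is $(\beta,L)$-regular at $x_0$ with $L=\max\{1,L_0/p(x_0)\}$.
\end{lemma}

The proof is in Section~\ref{sec:app-conv}. We will use the inequality $\omega_*(ab)\le\omega_*(a)\omega_*(b)$ for $a,b\in(0,1]$, which follows from $1+A+B\le(1+A)(1+B)$ for $A,B\ge0$.

\subsection{Convergence at the Critical Modulus}\label{sec:conv}

\begin{theorem}[Absolute Convergence]\label{thm:conv}
There are absolute constants $c,C$ with the following property. If $p$ is $(*,L)$-regular at $T_\infty(y)$ and $\sigma L\le c$, then $\sum_ka_k(y)=T_\infty(y)$ and
\[
\sum_{k>K}|a_k(y)|\le C\,\sigma\,\omega_*(\sigma L)\,(K+1)^{-1/5},\qquad K\ge0 .
\]
\end{theorem}

\begin{remark}
Together with Lemma~\ref{lem:classes}(i), this proves Theorem~\ref{thm:threshold}(i). We have not optimized the exponent $1/5$.
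\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $\eps=\omega_*(\sigma L)$, and take $x_0$ and $g$ from Lemma~\ref{lem:eq}. Then $g(0)=0$ and $|g(u)-g(v)|\le\eps e^{|u|}\omega_*(|u-v|)$ for $|u-v|\le1$. Fix $z\in\D$ and put
\[
t=1-z,\qquad\rho=|t|/2\in(0,1),\qquad\ell=\sqrt{\log(e/\rho)}\ge1 .
\]
Split $g=g_1+g_2$, where $g_1(u)=\rho^{-1}\int_0^\rho g(u+v)\dd v$. Since $\omega_*(\rho)=\rho\ell$,
\begin{equation}\label{eq:split}
|g_2(u)|\le\eps\rho\ell e^{|u|},\qquad|g_1(0)|\le\eps\rho\ell,\qquad|g_1'(u)|\le\eps\ell e^{|u|},\qquad|g_1(u)|\le2\eps\ell e^{|u|}.
\end{equation}
Lemma~\ref{lem:kernels} provides kernels $k_1,k_2$ such that $\int\phi_th=h(0)+\int k_1h'$ and $\int k_1h=\int k_2h'$, with the bounds
\begin{equation}\label{eq:kb}
|\phi_t(u)|\le\frac{Ce^{-u^2/4}}{\sqrt\rho},\qquad
|k_j(u)|\le\frac{C\rho^{(j-1)/2}e^{-u^2/4}}{(1+|u|/\sqrt\rho)^{j}}\quad(j=1,2).
\end{equation}

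First, $t\cA[g]=\int k_1g=\int k_1g_2+\int k_2g_1'$. By \eqref{eq:split} and \eqref{eq:kb}, each integral is at most $C\eps\rho\ell$ in modulus. Hence
\begin{equation}\label{eq:Abound}
|\cA[g](z)|\le C\eps\ell .
\end{equation}

Next, let $|\theta|\le\ell/4$. Then $|e^{-t\theta^2/2}|\le e^{\rho\ell^2/16}\le C$ and $e^{|\theta u|-u^2/8}\le e^{2|\theta|^2}\le C\rho^{-1/8}$. We write
\[
\int\phi_te^{\theta u}g=\int\phi_te^{\theta u}g_2+g_1(0)+\int k_1e^{\theta u}(g_1'+\theta g_1)
\]
and use $\int e^{|u|-u^2/8}(1+|u|/\sqrt\rho)^{-1}\dd u\le C\sqrt\rho\,\ell^2$. This gives
\begin{equation}\label{eq:Bbound}
|\cB[g](\theta,z)|\le C\eps\ell^4\rho^{3/8}\le C\eps\rho^{1/4},\qquad|\theta|\le\ell/4 .
\end{equation}

If $c$ is small, \eqref{eq:Abound} and \eqref{eq:Bbound} give $|\cE[g](\theta,z)|<\ell/8$ on $|\theta|=\ell/8$. By Rouch\'e's theorem, \eqref{eq:fixed} has exactly one root $\theta(z)$ in $|\theta|<\ell/8$, and it is simple. Since $\ell$ is continuous in $z$, uniqueness and the implicit function theorem make $\theta$ holomorphic on $\D$. Uniqueness and conjugation make it real on $(-1,1)$. So Lemma~\ref{lem:eq} applies, and $|\Psi(z)-x_0|\le\sigma\rho\ell\to0$ as $z\to1$.

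Differentiate $G_{\sigma^2(1-z)}(\Psi(z))=G(y)$ and use the heat equation to obtain
\[
\Psi'(z)=\frac{\sigma}{2t}\,\frac{\partial_\theta\cB[g](\theta(z),z)}{1+\cB[g](\theta(z),z)} .
\]
By \eqref{eq:Bbound} and Cauchy's estimate, $|\Psi'(z)|\le C\sigma\eps|1-z|^{-3/4}$. Since $\frac34\cdot\frac54<1$, the $L^{5/4}$ norms of $\Psi'$ on circles centered at $0$ are at most $C\sigma\eps$. The Hausdorff--Young inequality bounds the $\ell^5$ norm of the Fourier coefficients by the $L^{5/4}$ norm, so $(\sum_k|ka_k|^5)^{1/5}\le C\sigma\eps$. By H\"older's inequality,
\[
\sum_{k>K}|a_k|\le C\sigma\eps\Big(\sum_{k>K}k^{-5/4}\Big)^{4/5}\le C\sigma\eps(K+1)^{-1/5}.
\]
The sum of the series is $\lim_{z\uparrow1}\Psi(z)=x_0$.
\end{proof}

\subsection{Divergence beyond the Critical Modulus}\label{sec:div}

Suppose that $\limsup_K|T_K(y)|^{1/K}\le1$. Then $\sum_ka_kz^k$ converges on $\D$. By Lemma~\ref{lem:gen} and the identity theorem, there is a holomorphic function $\psi$ on the disc $D_\sigma=\{t:|t|^2<2\sigma^2\re t\}$ such that
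\begin{equation}\label{eq:psi}
G_t(\psi(t))=G(y)\ \text{ on }D_\sigma,\qquad\psi(t)\text{ is real for real }t .
\end{equation}
We will contradict \eqref{eq:psi} by the following lemma, proved in Section~\ref{sec:app-div}.

\begin{lemma}[Branch Point]\label{lem:branch}
Let $E_j(w,\zeta)$ be holomorphic on $\{|w|<3\}\times\{|\zeta|<10\}$ and converge uniformly there to $w-e^{w-\zeta}$. For large $j$, there is no holomorphic function $w_j$ on $\{|\zeta|<10\}$ such that $|w_j(3)|<1$ and $E_j(w_j(\zeta),\zeta)=0$ whenever $|w_j(\zeta)|<3$.
\end{lemma}

We begin with a standard prior, for which the argument is short.

\begin{proposition}[Spike and Slab]\label{prop:spike}
Let $P=\lambda\delta_0+(1-\lambda)\mathcal N(0,1)$ with $0<\lambda<1$. For every $\sigma>0$ and every $y$ with $T_\infty(y)\ne0$, we have $\limsup_K|T_K(y)|^{1/K}>1$.
\end{proposition}

\begin{remark}
Take $\sigma=1$ and let $R(y)<1$ be the radius of convergence of $\sum_ka_k(y)z^k$. The signal $P*\mathcal N(0,s)$ with noise variance $1-s$ has the same $Q$, hence the same $h_k$, and its radius is $R(y)/(1-s)$. For small $s$ this is less than $1$ on a set of positive measure. So the restriction on $\sigma$ in Theorem~\ref{thm:conv} cannot be removed, even for a mixture of two Gaussians.
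\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:spike}]
By symmetry, assume $T_\infty(y)=-d<0$. Then $G(y)=(1-\lambda)\Phi(-d)$, and $G_t(x)=(1-\lambda)\Phi(x/\sqrt{1+t})+\lambda\Phi(x/\sqrt t)$. Put $x=-d\sqrt{1+t}+tw/d$. Recall the standard asymptotic formula $\Phi(-v)=v^{-1}\phi(v)(1+O(|v|^{-2}))$ for $|\arg v|\le\pi/3$. It gives, as $t\to0$ with $\re t>0$ and uniformly in $|w|\le3$,
\begin{equation}\label{eq:spike}
\frac{d\,(G_t(x)-G(y))}{(1-\lambda)\phi(d)\,t}=w+(1+o(1))\frac{\lambda}{1-\lambda}\,t^{-1/2}e^{w-d^2/(2t)}+o(1).
\end{equation}
Let $\nu=2\pi j+5\pi/4$ with $j\to\infty$, and define $b$ by $e^b=\lambda\sqrt{2\nu}/((1-\lambda)d)$. If $d^2/(2t)=b+i\nu+\zeta$ with $|\zeta|<10$, the right side of \eqref{eq:spike} converges uniformly to $w-e^{w-\zeta}$. Consider also the path $d^2/(2t)=b+3+i\tau$, $0\le\tau\le\nu$. In both cases $\re(1/t)\to\infty$, so $t\to0$ and $t\in D_\sigma$ for large $j$.

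Suppose $\psi$ satisfies \eqref{eq:psi}, and consider the $w$-coordinate of $x=\psi(t)$. On the path, the right side of \eqref{eq:spike} differs from $w$ by at most $e^{-2}+o(1)$ when $|w|=1$. So this coordinate never meets the unit circle. At $\tau=0$ the time is real, and $G_t(x)-G(y)$ changes sign between $w=-1$ and $w=1$. So the coordinate starts inside the circle, and it is still inside at $\tau=\nu$, which corresponds to $\zeta=3$. This contradicts Lemma~\ref{lem:branch}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(ii)]
\emph{Step 1: the signal.} Let $p_0$ be the convolution of $\phi$ with the Laplace density $\frac12e^{-|x|}$, and let $F_0$ be its distribution function. Then $|p_0'|\le p_0$, so $p_0(x)\ge p_0(0)e^{-|x|}$. For $j\ge1$ put
\[
F_j(x)=e^{-x^2/2}\Big(\frac{\Lambda_j}{M_j^2}\cos M_jx+\frac2{N_j^3}\cos N_jx\Big),\qquad\Lambda_j=j\sqrt{\log M_j},\quad N_j=M_j^4 .
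\]
We call the two summands the slow part and the fast part. The identity
\begin{equation}\label{eq:packet}
\int\phi_t(x-u)e^{-u^2/2\pm iNu}\dd u=(1+t)^{-1/2}\exp\Big(\frac{-x^2/2\pm iNx-tN^2/2}{1+t}\Big)
\end{equation}
shows that $(\phi_t*F_j)(x)$ extends holomorphically to $\{|t|<1\}\times\CC$. The same holds for $j=0$, because $F_0$ is already a convolution with $\phi$.

Let $\cK_j=\{(t,x)\in\CC^2:\re t\ge N_j^{-2},\ |t|\le1,\ |x|\le j\}$. Given a small $c_0>0$, choose $M_1,M_2,\dots$ successively so that:
\begin{enumerate}
\item[(a)] $\log M_j\ge j^2$, $\ N_j^{-1}\le c_02^{-j}$, and $\Lambda_j\le c_02^{-j}M_j\,\omega(1/M_j)$;
\item[(b)] $\sum_{n<j}\phi_t*F_n$ and its first four $x$-derivatives are bounded by $\sqrt{\log M_j}$ on $\{|t|\le\frac12,\ |x|\le j\}$;
\item[(c)] for $1\le n<j$, both $\|F_j\|_\infty$ and $\sup_{\cK_n}|\phi_t*F_j|$ are at most $2^{-j}N_n^{-2}$.
\end{enumerate}
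By the hypothesis on $\omega$, the last inequality in (a) holds for arbitrarily large $M_j$. All the other conditions hold for every large $M_j$. For (c), note that $\|F_j\|_\infty\to0$ as $M_j\to\infty$, and that $\int|\phi_t(x-u)|\dd u$ is bounded on $\cK_n$.

The slow part contributes to $F_j'/p_0$ a function of size $C\Lambda_j/M_j$ and Lipschitz constant $C\Lambda_j$. For the fast part both quantities are at most $C/N_j$. Concavity and monotonicity give $\min(r,1/M)\le\omega(r)/(M\omega(1/M))$ and $r\le\omega(r)/\omega(1)$. By (a), $F_j'/p_0$ is therefore bounded by $Cc_02^{-j}$ and has modulus $Cc_02^{-j}\omega$, with $C$ depending only on $\omega$. For small $c_0$ we get $\sum_{j\ge1}|F_j'/p_0|\le\frac12$. Hence $F=\sum_{j\ge0}F_j$ is a distribution function, and its density $p$ belongs to $\cP_\omega$.

Lebesgue-almost every $x_0$ satisfies $|\cos M_jx_0|\ge\frac12$ for infinitely many $j$. Otherwise $\cos^2M_jx<\frac14$ for all large $j$ on a fixed set $S$ of finite positive measure, whereas $\int_S\cos^2M_jx\dd x\to|S|/2$ by the Riemann--Lebesgue lemma. Fix $\sigma>0$. Since $T_\infty\sharp Q=P$ has a density, $x_0=T_\infty(y)$ has this property for $Q$-almost every $y$. Fix such a $y$, let $j\to\infty$ along the corresponding subsequence, and drop the index from $M,N,\Lambda$.

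\emph{Step 2: the equation near $t=0$.} Let $H(t,x)$ be the heat evolution of $\sum_{n<j}F_n$ plus the slow part of $F_j$. By (b) and (c),
\[
H(0,x_0)=G(y)+O(N^{-2}),\quad H_x(0,x_0)\to p(x_0),\quad H_t(0,x_0)=-\tfrac12\Lambda e^{-x_0^2/2}\cos Mx_0+o(\Lambda).
\]
So $\mu=H_t(0,x_0)/H_x(0,x_0)$ is real, $|\mu|/\sqrt{\log N}\to\infty$, and $|\mu|=O(\log N)$. Put $\tau_*=3(\log N)/\mu$. Then $\tau_*^2=o(\log N)$ and $\tau_*=o(|\mu|)$. We use the coordinates
\begin{equation}\label{eq:coords}
t=\frac{i\tau}N+\frac{2\zeta}{N^2},\qquad x=x_0-\mu t-\frac{iw}N ,
\end{equation}
where $\tau$ is real and lies between $0$ and $\tau_*$, $\ \re\zeta\ge\frac12\log N$, $\ |\zeta|\le2\log N$, and $|w|\le3$. All error terms below are uniform over this range. For large $j$ we have $(t,x)\in\cK_j$. Also $|t|^2=o(\re t)$, so $t\in D_\sigma$.

By (b), \eqref{eq:packet} and the heat equation, the second derivatives of $H$ in $(t,x)$ are $O(M^3)$ when $|t|,|x-x_0|\le M^{-2}$. In our range $|t|+|x-x_0|=O(N^{-1}\log^2N)$. Since $N=M^4$, Taylor's formula gives
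\[
iN\big(H(t,x)-G(y)\big)=p(x_0)\,w+o(1).
\]
By (c), the terms $F_n$ with $n>j$ contribute $O(N^{-2})$ to $G_t(x)$.

The fast part of $F_j$ contributes $N^{-3}(1+t)^{-1/2}(e^{X_+}+e^{X_-})$, where $X_\pm=n_\pm/(1+t)$ are the exponents in \eqref{eq:packet}. Substituting \eqref{eq:coords} gives
\[
n_\pm=iN(\pm x_0-\tau/2)-x_0^2/2\pm\mu\tau\pm w-\zeta+o(1).
\]
Hence $tn_\pm=\mp\tau x_0+\tau^2/2+o(1)$ and $t^2n_\pm=o(1)$, and so
\[
X_\pm=iN(\pm x_0-\tau/2)-x_0^2/2\pm(\mu+x_0)\tau-\tau^2/2\pm w-\zeta+o(1).
\]
Since $(\mu+x_0)\tau\ge0$, the term $e^{X_-}$ is bounded. Adding the three contributions, we find
\begin{equation}\label{eq:local}
\frac{iN}{p(x_0)}\big(G_t(x)-G(y)\big)=w-(1+o(1))\,e^{w-\zeta+\gamma(\tau)}+o(1).
\end{equation}
Here $\gamma(\tau)$ does not depend on $(w,\zeta)$, we choose $|\im\gamma(\tau)|\le\pi$, and
\[
\re\gamma(\tau)=-2\log N+(\mu+x_0)\tau-\tau^2/2-x_0^2/2-\log p(x_0).
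\]
This real part increases as $\tau$ moves from $0$ to $\tau_*$, and $\gamma_*=\gamma(\tau_*)=(1+o(1))\log N$.

\emph{Step 3: the contradiction.} Suppose $\psi$ satisfies \eqref{eq:psi}, and consider the $w$-coordinate of $x=\psi(t)$. Move $(\tau,\zeta)$ along the segments
\[
(0,\ \re\gamma_*+3)\ \longrightarrow\ (\tau_*,\ \re\gamma_*+3)\ \longrightarrow\ (\tau_*,\ \gamma_*+3).
\]
On this path, the right side of \eqref{eq:local} differs from $w$ by at most $e^{-2}+o(1)$ when $|w|=1$. So the coordinate never meets the unit circle. At the start $t$ is real, and $w=\pm i$ give real points $x$ at which $G_t(x)-G(y)$ has opposite signs. So the coordinate starts inside the circle, and therefore ends inside it. Now fix $\tau=\tau_*$ and write $\zeta=\gamma_*+\zeta'$ with $|\zeta'|<10$. The left side of \eqref{eq:local} is holomorphic in $(w,\zeta')$ and converges uniformly to $w-e^{w-\zeta'}$. This contradicts Lemma~\ref{lem:branch}.
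\end{proof}

\subsection{Accuracy Jointly in the Order and the Noise Level}\label{sec:rate}

Fix $\beta>1$ and put
\[
\alpha_k=(k+1)^{-(\beta+1)/2}\log(k+2),\qquad k\ge0 .
\]

\begin{theorem}[Accuracy at All Orders]\label{thm:rate}
There are constants $c,C$ depending only on $\beta$ with the following property. If $p$ is $(\beta,L)$-regular at $T_\infty(y)$ and $\sigma L\le c$, then
\[
|T_K(y)-T_\infty(y)|\le C\,\sigma\,(\sigma L)^{\min(2K+1,\,\beta)}\,\alpha_K\qquad\text{for every }K\ge0 .
\]
If $p>0$ and $p'/p\in\cH^{\beta-1}(L_0)$, the same bound holds with $L=L(\beta,L_0)$ for $\|T_K-T_\infty\|_\infty$ and for $W_r(T_K\sharp Q,P)$, $1\le r\le\infty$.
\end{theorem}

\begin{remark}
The smoothness assumption of \cite[Corollary 3.4]{Lia25b} corresponds to $\beta=2K+1$. In that case, Lemma~\ref{lem:classes}(ii) and the theorem give the order $\sigma^{2K+2}$ for the error of the map itself, wherever $p(T_\infty(y))$ is bounded below. Beyond that order the accuracy keeps improving, with no further smoothness, as though the noise level were $\sigma/\sqrt K$. For the logistic and Student laws the uniform bound holds for every $\beta$.
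\end{remark}

The proof uses two linear estimates, proved in Section~\ref{sec:app-rate}. For $s>0$, let $\|h\|_{(s)}$ be the least $A$ such that $|h^{(j)}(u)|\le Ae^{2|u|}$ for $j\le\lfloor s\rfloor$ and
\[
|h^{(\lfloor s\rfloor)}(u)-h^{(\lfloor s\rfloor)}(v)|\le Ae^{2|u|}|u-v|^{s-\lfloor s\rfloor}\qquad\text{for }|u-v|\le1 .
\]
By the heat equation, $[z^k]\phi_{1-z}=\kappa_k:=\frac{(-1/2)^k}{k!}\phi^{(2k)}$. Let $D_k=\kappa_0+\dots+\kappa_k$, so that $[z^k]\cA[g]=\int D_k\,Ig$.

\begin{lemma}\label{lem:linear}
For $s>0$ and $k\ge0$,
\[
\Big|\int\kappa_kh\Big|\le\frac{C_s\|h\|_{(s)}}{(k+1)^{(s+1)/2}},\qquad
\Big|\int D_kh-h(0)\Big|\le\frac{C_s\|h\|_{(s)}\log(k+2)}{(k+1)^{s/2}} .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{A Banach algebra.} For $0<\delta\le1$ and a power series $U=\sum_kU_kz^k$, put
\[
\nn U_\delta=\sup_{k\ge0}\frac{|U_k|}{\delta^{\min(2k,\,\beta-1)}\alpha_k}.
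\]
The sequence $\alpha$ is summable, and $\alpha_n\le C\alpha_k$ for $k/2\le n\le k$. Hence $\sum_{n\le k}\alpha_n\alpha_{k-n}\le C\alpha_k$. Also $k\mapsto\min(2k,\beta-1)$ is subadditive. So there is $C_0\ge1$, depending only on $\beta$, with
\begin{equation}\label{eq:algebra}
\nn{UV}_\delta\le C_0\nn U_\delta\nn V_\delta,\qquad\nn{1-z}_\delta\le C_0\delta^{-2},\qquad\nn U_1\le\nn U_\delta\le\delta^{1-\beta}\nn U_1 .
\end{equation}
Series of finite norm form a Banach space and are holomorphic on $\D$.

\emph{The terms of the equation.} Let $\eps=\sigma L$ and $m=\lfloor\beta\rfloor$. Expand the function $g$ of Lemma~\ref{lem:eq} at $0$:
\[
g(u)=\sum_{j=1}^mc_j\frac{u^j}{j!}+R(u),\qquad|c_j|\le\eps^j .
\]
The derivatives of $R$ up to order $m$ vanish at $0$, and $|R^{(m)}(u)-R^{(m)}(v)|\le\eps^\beta e^{|u|}|u-v|^{\beta-m}$ for $|u-v|\le1$. Summing over unit steps and integrating gives $|R^{(j)}(u)|\le C\eps^\beta e^{|u|}$ for $j\le m$. Therefore $\|IR\|_{(\beta+1)}\le C\eps^\beta$, and $\|e^{\theta u}R\|_{(\beta)}\le C\eps^\beta$ for $|\theta|\le1$.

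Apply the second estimate of Lemma~\ref{lem:linear} to $IR$, and the first to $e^{\theta u}R$. The factor $e^{-t\theta^2/2}$ in \eqref{eq:AB} has bounded norm $\nn\cdot_1$. So $\nn{\cA[R]}_1$ and $\nn{\cB[R](\theta,\cdot)}_1$ are at most $C\eps^\beta$ for $|\theta|\le1$. Cauchy's estimate in $\theta$, applied to each coefficient in $z$, now gives
\begin{equation}\label{eq:ER}
\cE[R](\theta,z)=\cA[R](z)+\sum_{n\ge1}b_n(z)\theta^n,\qquad\nn{\cA[R]}_1\le C\eps^\beta,\quad\nn{b_n}_1\le C\eps^\beta .
\end{equation}
For the polynomial part, the Gaussian moments give
\begin{equation}\label{eq:Epoly}
\cE[u^j/j!](\theta,z)=\sum_{\substack{n,l\ge0\\ n+2l=j+1}}\frac{\theta^n\,(1-z)^{n+l-1}}{n!\,l!\,2^l}.
\end{equation}

\emph{Contraction.} Suppose $\eps\le\delta\le1/(2C_0)$. Let $\theta$ range over the power series with real coefficients and $\nn\theta_\delta\le\delta$, and substitute $\theta=\theta(z)$ above. By \eqref{eq:algebra}, each term in \eqref{eq:Epoly} has norm at most $C\delta^{n-2(n+l-1)}=C\delta^{1-j}$, and Lipschitz constant in $\theta$ at most $C\delta^{-j}$. For the series \eqref{eq:ER}, both the norm and the Lipschitz constant are at most $C\eps^\beta\delta^{1-\beta}$. Consequently the map
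\[
\theta\longmapsto-\cE[g](\theta(\cdot),\cdot)
\]
has values of norm at most $C_1\eps$ and Lipschitz constant at most $C_1\eps/\delta$, for some $C_1=C_1(\beta)\ge1$. It preserves real coefficients.

Take $\delta=2C_1\eps$, which is admissible when $\eps\le c:=1/(4C_0C_1)$. The map is then a contraction of the ball, and its fixed point solves \eqref{eq:fixed}. By Lemma~\ref{lem:eq},
\[
|T_K(y)-T_\infty(y)|=\sigma\,\big|[z^K]\theta\big|\le\sigma\,\delta^{\min(2K+1,\,\beta)}\alpha_K .
\]
The last assertion of the theorem follows from Lemma~\ref{lem:classes}(i) and \eqref{eq:coupling}.
\end{proof}

\begin{theorem}[Sharpness]\label{thm:lower}
For every $\beta>1$ there are positive constants $L_0,\sigma_0,K_0,c$ with the following property. For all $\sigma\le\sigma_0$ and $K\ge K_0$, some positive density with $p'/p\in\cH^{\beta-1}(L_0)$ satisfies
\[
\|T_K-T_\infty\|_\infty\ge c\,\big(\sigma/\sqrt K\big)^{\beta+1}\log K .
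\]
\end{theorem}

\begin{remark}
This lower bound concerns the uniform error of the map. We do not claim that the logarithm is needed in $W_r$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a smooth positive density $p_0$ that is constant on $[-1,1]$ and whose score has bounded derivatives of all orders $\ge0$. Let $N=\sqrt{2K+2}$. Choose a smooth $\chi$ with values in $[0,1]$, supported in $[1/N,1]$, equal to $1$ on $[2/N,1/2]$, and with $|\chi^{(j)}|\le C_jN^j$. For $\sigma\le1$ put
\[
S(u)=\sigma^\beta N^{-\beta-1}\chi(u)\sin Nu,\qquad p_\pm(x)=p_0(x)\big(1\pm S'(x/\sigma)\big).
\]
The $j$-th derivative of $x\mapsto S'(x/\sigma)$ is $O((\sigma/N)^{\beta-j})$. By interpolation this function has bounded $\beta$-H\"older norm, and it is at most $\frac12$ in modulus for small $\sigma$. It has integral zero and is supported where $p_0$ is constant. So $p_\pm$ are densities with $p_\pm'/p_\pm\in\cH^{\beta-1}(L_0)$, where $L_0$ depends only on $\beta$.

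For each sign choose $y$ with $T_\infty(y)=0$, and follow the preceding proof. Since $p_\pm$ is constant near $0$, all $c_j$ vanish, and $g=R=R_0\pm S'$ with $R_0(u)=p_0(\sigma u)/p_0(0)-1$. The solution $\theta$ satisfies $\nn\theta_1\le1/(2C_0)$. Hence \eqref{eq:fixed} and \eqref{eq:ER} give $\nn{\theta+\cA[R]}_1\le C\sigma^\beta\nn\theta_1$. For small $\sigma$ this implies $\nn\theta_1\le C\sigma^\beta$, and then $\nn{\theta+\cA[R]}_1\le C\sigma^{2\beta}$. Since $[z^K]\cA[R]=\int D_K\,IR_0\pm\int D_KS$, one of the two signs satisfies
\begin{equation}\label{eq:lowerlin}
\sigma^{-1}|T_K(y)-T_\infty(y)|\ge\Big|\int D_KS\Big|-C\sigma^{2\beta}\alpha_K .
\end{equation}

The Fourier transform of $D_K$ is $e^{-\xi^2/2}\sum_{k\le K}(\xi^2/2)^k/k!=\Pr(\Xi>|\xi|)$, where $\Xi\ge0$ and $\Xi^2$ is chi-squared with $N^2$ degrees of freedom. Thus $D_K(u)=\E\sin(\Xi u)/(\pi u)$. Since $\E|\Xi-N|\le\E|\Xi^2-N^2|/N\le\sqrt2$, we have $|D_K(u)-\sin(Nu)/(\pi u)|\le1$. For large $K$, therefore,
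\[
\int D_KS\ge\sigma^\beta N^{-\beta-1}\Big(\int_{2/N}^{1/2}\frac{\sin^2Nu}{\pi u}\dd u-1\Big)\ge c\,\sigma^\beta\alpha_K .
\]
For small $\sigma$ this dominates the last term of \eqref{eq:lowerlin}.
\end{proof}

\appendix

\section{Technical Proofs}\label{sec:app}

\subsection{Proofs for Section~\ref{sec:sum}}\label{sec:app-sum}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
If $\sum_ka_k$ converges, then $\sum_ka_kz^k$ is analytic on $(-1,1)$ and equals $\Psi$ there. The last assertion then follows from Abel's theorem and Lemma~\ref{lem:gen}.

We next construct the weights. Let $z_n=1-1/n$, and let $U_n\subset\CC$ be the open $e^{-n^2}$-neighborhood of $[0,z_n]$. The set $\{1/z:z\notin U_n\}\cup\{0\}$ is compact with connected complement, and $v\mapsto(1-z_nv)^{-1}$ is holomorphic near it. By Runge's theorem, this function is a uniform limit of polynomials on that set. So there are finitely many numbers $\lambda_{n,k}$ with
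\begin{equation}\label{eq:runge}
\Big|\frac1{z-z_n}-\sum_k\lambda_{n,k}z^{-k-1}\Big|\le\frac1n\qquad\text{on }\partial U_n .
\end{equation}

Now fix $P$, $\sigma$ and $y$. For $z_0\in[0,1)$, put $t_0=\sigma^2(1-z_0)$ and
\[
V(s,v)=G_{t_0(1+s)}\big(\Psi(z_0)+\sqrt{t_0}\,v\big)-G(y).
\]
Since $0\le F\le1$, the function $V$ is bounded by an absolute constant on $\{|s|\le\frac12,\ |v|\le1\}$. We have $V(0,0)=0$. Because $\Psi$ is bounded on $[0,1)$,
\[
\gamma:=\partial_vV(0,0)=\E\,\phi\Big(\frac{\Psi(z_0)-X}{\sqrt{t_0}}\Big)\in\big[e^{-A/(1-z_0)},\,1\big]
\]
for some $A=A(P,\sigma,y)$. Cauchy's estimates give $|V(s,v)-\gamma v|\le C(|s|+|v|^2)$ for $|s|\le\frac14$ and $|v|\le\frac12$. By Rouch\'e's theorem, there is an absolute $c>0$ such that, for $|s|<c^2\gamma^2$, the function $V(s,\cdot)$ has exactly one zero in $|v|<c\gamma$. This zero is holomorphic in $s$ and real for real $s$.

Thus, for $z_0\in[0,z_n]$, the function $\Psi$ extends holomorphically to the disc of radius $c^2n^{-1}e^{-2An}$ about $z_0$, with a bound independent of $z_0$ and $n$. These extensions agree on overlaps, because they agree on the real axis. For large $n$ the discs cover $\overline{U_n}$. Integrating $\Psi$ against the difference in \eqref{eq:runge} over $\partial U_n$, which has bounded length, gives
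\[
\Psi(z_n)-\sum_k\lambda_{n,k}a_k=O(1/n).
\]
Since $\Psi(z_n)$ and the $a_k$ are real, we may replace $\lambda_{n,k}$ by its real part. Finally, $\Psi(z_n)\to T_\infty(y)$ by Lemma~\ref{lem:gen}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:conv}}\label{sec:app-conv}

\begin{proof}[Proof of Lemma~\ref{lem:classes}]
Part (ii) follows by scaling. In the first case, choose $L\ge1$ with $L_0\omega_*(1/L)\le p(x_0)$ and use the submultiplicativity of $\omega_*$.

For (i), let $\varphi=\log\tilde p$, so that $\varphi(0)=0$. If $p\in\cP_{\omega_*}$, then $\varphi$ has modulus $C\omega_*(1/L)\,\omega_*$, which is at most $\frac14\omega_*$ for large $L$. Hence $\varphi(u)\le(1+|u|)/4$. For $|u-v|\le1$ we get
\[
|\tilde p(u)-\tilde p(v)|\le\tfrac14e^{(2+|u|)/4}\omega_*(|u-v|)\le e^{|u|}\omega_*(|u-v|).
\]

If $p'/p\in\cH^{\beta-1}(L_0)$ and $L\ge\max\{1,L_0\}$, then $\varphi'\in\cH^{\beta-1}(L_0/L)$ and $\tilde p(u)\le e^{|u|}$. For $1\le j\le m$, the derivative $\tilde p^{(j)}$ is $\tilde p$ times a polynomial in $\varphi',\dots,\varphi^{(j)}$ without constant term. So the inequalities of Definition~\ref{def:reg}(b) hold with an extra factor $C_\beta L_0/L$ on the right. This factor is at most $1$ for large $L$.
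\end{proof}

\begin{lemma}\label{lem:kernels}
Let $|t-1|<1$ and $\rho=|t|/2$. Define
\[
k_1(u)=\sgn(u)\int_{|u|}^\infty\phi_t(v)\dd v,\qquad k_2(u)=\int_{|u|}^\infty(v-|u|)\phi_t(v)\dd v .
\]
Then \eqref{eq:kb} holds. If $h\in C^1$ and $h'$ has at most exponential growth, then $\int\phi_th=h(0)+\int k_1h'$ and $\int k_1h=\int k_2h'$.
\end{lemma}

\begin{proof}
The identities follow by integration by parts, since $k_1'=\delta_0-\phi_t$ and $k_2'=-k_1$. The condition $|t-1|<1$ is equivalent to $\re(1/t)>\frac12$. So $|e^{-u^2/(2t)}|\le e^{-u^2/4}$, which gives the bound on $\phi_t$. For $u>0$ and $j=1,2$,
\[
k_j(u)=\frac{t^{(j-1)/2}}{\sqrt{2\pi}}\,e^{-u^2/(2t)}\int_0^\infty s^{j-1}e^{-su/\sqrt t-s^2/2}\dd s .
\]
For $t>0$ this is the substitution $v=u+\sqrt t\,s$, and it extends to $\re t>0$ by analytic continuation. Since $\re(1/\sqrt t)\ge(2|t|)^{-1/2}$, the last integral is at most $C(1+u/\sqrt\rho)^{-j}$ in modulus. Negative $u$ follow by symmetry.
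\end{proof}

\subsection{Proofs for Section~\ref{sec:div}}\label{sec:app-div}

\begin{proof}[Proof of Lemma~\ref{lem:branch}]
Suppose that $w_j$ exists for infinitely many $j$, and take $j$ large among them. Let $\Delta=\{|\zeta-3|<1\}$. For $\zeta\in\Delta$ and $|w|=1$ we have $|e^{w-\zeta}|\le e^{-1}$. By Rouch\'e's theorem, $E_j(\cdot,\zeta)$ has no zero on the unit circle and exactly one zero inside it. Since $|w_j(3)|<1$ and $w_j$ is continuous, that zero is $w_j(\zeta)$ for all $\zeta\in\Delta$.

Let $U=\{|w-1|<0.95\}$ and $f(w)=w-\log w$. Then $|f|<7$ on $U$, and
\[
w-e^{w-\zeta}=w\big(1-e^{f(w)-\zeta}\big).
\]
Apply Rouch\'e's theorem in the variable $\zeta$ on the circle $|\zeta-f(w)|=1$. It gives a unique simple zero $f_j(w)$ of $E_j(w,\cdot)$ inside this circle. The functions $f_j$ are holomorphic on $U$ and converge uniformly to $f$.

Since $f(0.1)=2.40\ldots\in\Delta$, the first paragraph shows that $w_j(f_j(w))=w$ near $w=0.1$. By the identity theorem this holds on all of $U$, so $f_j$ is injective on $U$. By Hurwitz's theorem, the nonconstant limit $f$ is injective on $U$. This is impossible, because $f'(1)=0$.
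\end{proof}

\subsection{Proofs for Section~\ref{sec:rate}}\label{sec:app-rate}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
\emph{Kernel bounds.} Shift the contour in the Fourier integral for $\phi^{(n)}(u)$ by $3i\sgn u$. This gives
\[
|\phi^{(n)}(u)|\le Ce^{-3|u|}\int_0^\infty(\xi^2+9)^{n/2}e^{-\xi^2/2}\dd\xi\le Ce^{-3|u|}\,2^{n/2}\,\Gamma\Big(\frac{n+1}2\Big),
\]
with an absolute $C$. For the second inequality, the range $\xi\le3$ contributes $O(18^{n/2})$, and on $\xi\ge3$ we change variables to $\sqrt{\xi^2+9}$, with Jacobian at most $\sqrt2$. For $-1\le j\le2k$, put $\kappa_{k,j}=\frac{(-1/2)^k}{k!}\phi^{(2k-j)}$, so that $\kappa_{k,0}=\kappa_k$. Stirling's formula yields
\begin{equation}\label{eq:kappa}
|\kappa_{k,j}(u)|\le C_j(k+1)^{-(j+1)/2}e^{-3|u|}.
\end{equation}

Fix an integer $J>s+1$, so $J\ge2$. For $k\le J$ the lemma follows at once from \eqref{eq:kappa}, so let $k>J$. Put $E_{k,j}=\sum_{n>k}\kappa_{n,j}$ for $j=J,J+1$. The recurrence $u\phi^{(n)}=-\phi^{(n+1)}-n\phi^{(n-1)}$ becomes
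\[
u\,\kappa_{n,j}=\kappa_{n-1,j-1}-\kappa_{n,j-1}+j\,\kappa_{n,j+1}\qquad(0\le j<2n),
\]
and $u\kappa_{0,0}=-\kappa_{0,-1}$. Summing over $n$, the terms telescope:
\[
uD_k=-\kappa_{k,-1},\qquad uE_{k,J}=\kappa_{k,J-1}+JE_{k,J+1}.
\]
Apply \eqref{eq:kappa} to the definitions of $D_k$ and $E_{k,J}$, and also to these two identities. We obtain
\begin{equation}\label{eq:DE}
|D_k(u)|+k^{J/2}|E_{k,J}(u)|\le Ce^{-3|u|}\min\{\sqrt k,\,1/|u|\}.
\end{equation}
The integral of the right side against $e^{2|u|}$ is $O(\log k)$.

\emph{Smoothing.} Assume $\|h\|_{(s)}=1$. Fix a smooth function supported in $[-1,1]$, with integral $1$ and vanishing moments of orders $1,\dots,J$. Let $h_1$ be the convolution of $h$ with its rescaling to width $k^{-1/2}$, and let $h_2=h-h_1$. The Taylor polynomial of $h$ at $u$, of degree $\lfloor s\rfloor$, contributes nothing to $h_2(u)$ or to $h_1^{(J)}(u)$. Bounding the Taylor remainder gives
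\[
|h_2(u)|\le Ck^{-s/2}e^{2|u|},\qquad|h_1^{(J)}(u)|\le Ck^{(J-s)/2}e^{2|u|}.
\]

\emph{Conclusion.} Integration by parts gives $\int\kappa_nh_1=(-1)^J\int\kappa_{n,J}h_1^{(J)}$ for $n\ge k$. Taking $n=k$ and using \eqref{eq:kappa} for both $h_1$ and $h_2$ proves the first estimate. The same formula shows that $\sum_n\int\kappa_nh_1$ converges absolutely. By Abel's theorem its sum is $\lim_{z\uparrow1}\int\phi_{1-z}h_1=h_1(0)$. Therefore
\[
\int D_kh-h(0)=\int D_kh_2-h_2(0)-(-1)^J\int E_{k,J}\,h_1^{(J)} .
\]
By \eqref{eq:DE}, the right side is $O(k^{-s/2}\log k)$, which is the second estimate.
\end{proof}

\end{document}
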